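# The Detection Boundary for Covariate Effects on Simultaneously Diagonalizable Gaussian Covariance Matrices

Claude

*Autonomous unpublished manuscript*

## Summary

Individual-specific gene co-expression matrices can be tested for association with covariates under the assumption that they share their eigenvectors. This paper determines how much power that assumption provides when the eigenvectors are unknown. We consider Gaussian observations on $d$ genes whose covariance matrices follow a Fréchet regression on $p$ covariates, with bounded relative effects and no further variation between individuals. The number of cells is of order $N$, and $N$ exceeds a multiple of $dp$ that depends on the kurtosis of the design. For every positive spectrum $\lambda_1,\ldots,\lambda_d$, the smallest uniformly detectable squared Wasserstein effect is shown to be of order $N^{-1}(p\sum_k\lambda_k^2w_k)^{1/2}$, where $w_k$ is an explicit effective multiplicity of $\lambda_k$. One permutation test, built on a data-driven band in the pooled eigenbasis, attains this boundary for all spectra. For well-conditioned matrices, the rate available with known eigenvectors cannot be reached unless $N$ is at least of order $d^2$. When all eigenvalues have multiplicity $w$ and $N\to\infty$ in fixed dimension, the existing diagonal Wasserstein F-test misses the boundary by a factor of order at least $w^{1/2}$.

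*Some key words:* Common principal components; Fréchet regression; Local minimax testing; Sample eigenvectors; Wasserstein distance.

## 1. Introduction

Population-scale single-cell studies measure many cells from each of many donors, so that every donor has a covariance matrix describing the co-expression of a set of genes. The scientific question is whether these matrices change with age, genotype or disease. A covariance matrix has of order $d^2$ entries, and a test that examines all of them pays for each one. It is therefore natural to look for structure that reduces the degrees of freedom.

Auddy et al. (2024) use the common principal components structure of Flury (1984) for this purpose. Within the Fréchet regression framework of Petersen & Müller (2019) and Petersen et al. (2021), they estimate the common eigenvectors from the pooled covariance matrix. They then regress the $d$ standard deviations in that basis on the covariates. Their approximate null distribution involves only $dp$ chi-squared variables, and is stated for a total number of cells much larger than $d$. Power is examined by simulation. This leaves open whether the reduction from $d^2$ to $d$ is real. A statistic computed in an inaccurate basis can have the expected null distribution and still miss most of the signal.

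This paper answers that question, up to constant factors, for every spectrum. In the Gaussian model of Section 2, and for $N$ at least a design-dependent multiple of $dp$, the detection boundary for the squared Wasserstein effect is

$$
\frac1N\Big(p\sum_{k=1}^d\lambda_k^2w_k\Big)^{1/2}. \tag{1}
$$

Here $w_k$ is the largest integer $w$ such that at least $w$ eigenvalues lie within $(w/N)^{1/2}$ of $\lambda_k$ on the logarithmic scale. Known eigenvectors would give (1) with every $w_k=1$. The lower bound holds even for tests that are told the spectrum. The upper bound is attained by a test that knows neither the spectrum nor the eigenvectors. Neither result assumes an eigenvalue gap or a bound on the condition number. For evenly spaced eigenvalues in $[1,2]$, formula (1) says that there are effectively $d+d^3/N$ degrees of freedom per covariate.

The closest earlier results concern either fixed dimension or unstructured alternatives. Flury (1988) gives the fixed-dimensional likelihood theory for testing equality of covariance matrices within the common principal components model. Xu & Li (2024, 2025) develop Wasserstein F-tests without common eigenvectors, with theory for directly observed matrices of fixed dimension. Cai & Ma (2013) obtain the minimax rate for testing a covariance matrix against unstructured alternatives, and Li & Chen (2012) give a high-dimensional two-sample test. Our formulation, with a separate rate for each null spectrum, follows the instance-wise view of Valiant & Valiant (2017). We know of no earlier detection boundary for the present problem in growing dimension.

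The main difficulty is that individual sample eigenvectors need not be consistent. Their overlaps with population eigenvectors have been described asymptotically by Ledoit & Péché (2011) and, for additive noise, by Allez & Bouchaud (2014) and Benigni (2020). That work suggests that a population eigenvector spreads over a window of sample eigenvectors. Perturbation bounds such as those of Jirak & Wahl (2023) need relative gaps. We use a sign symmetry and the Gaussian Poincaré inequality to obtain a finite-sample localization bound for arbitrary spectra, with windows chosen from the data.

## 2. Fréchet Regression with Simultaneously Diagonalizable Covariance Matrices

### 2.1. *Model and effect size*

For $i=1,\ldots,n$, individual $i$ has a fixed covariate vector $X_i\in\mathbb R^p$ and contributes $3m_i$ cells with distribution $N_d(0,\Sigma_i)$. All cells are independent. The factor three allows for sample splitting. Put $N=\sum_im_i$, and standardize the covariates so that

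$$
\sum_im_iX_i=0,\qquad N^{-1}\sum_im_iX_iX_i^\top=I_p .
$$

For commuting covariance matrices, the Wasserstein distance between centred Gaussian laws is $d_W(\Sigma,\Sigma')=\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F$. Fréchet regression is then linear in the square roots of the eigenvalues (Auddy et al., 2024, Section 3.2). We therefore consider the model

$$
\Sigma_i=U\,\mathrm{diag}\{\lambda_k(1+\theta_k^\top X_i)^2:1\le k\le d\}\,U^\top,\qquad \max_{i,k}|\theta_k^\top X_i|\le\tfrac12. \tag{2}
$$

The orthogonal matrix $U$, the spectrum $\lambda_1\ge\cdots\ge\lambda_d>0$ and the effects $\theta_k\in\mathbb R^p$ are unknown. With $\Lambda=\mathrm{diag}(\lambda_k)$, the weighted Wasserstein barycenter is $\Sigma_0=U\Lambda U^\top$. The effect size is

$$
\rho^2=N^{-1}\sum_im_i\,d_W^2(\Sigma_i,\Sigma_0)=\sum_k\lambda_k\|\theta_k\|^2 .
$$

For equal $m_i$, the quantity $n\rho^2$ is the statistic $F_*$ of Auddy et al. (2024). We test $H_0:\rho=0$, which is the null hypothesis of their Theorem 2. The case $n=2$, $p=1$ is the two-sample problem within the common principal components model.

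### 2.2. *Effective multiplicities*

In a subspace of dimension $w$, a sample covariance matrix has relative error of order $(w/N)^{1/2}$ in operator norm. A group of $w$ eigenvalues with a smaller relative spread should behave like one eigenvalue of multiplicity $w$. This motivates the definitions

$$
w_k=\max\Big[w\in\mathbb N:\#\big\{l:|\log\lambda_l-\log\lambda_k|\le(w/N)^{1/2}\big\}\ge w\Big],\qquad D(\lambda)=\sum_k\lambda_k^2w_k. \tag{3}
$$

Thus $1\le w_k\le d$. For a fixed spectrum and large $N$, $w_k$ is the ordinary multiplicity of $\lambda_k$.

## 3. Banded Wasserstein F-test for No Effects of Covariates

### 3.1. *The test*

Divide the cells of each individual into three equal parts. Write the cells in part $a$ as $Y_t^{(a)}$ $(t=1,\ldots,N)$, and let $X_t$ and $\Sigma_t$ refer to the individual who contributes cell $t$. Fix $\epsilon\in(0,1]$ and proceed as follows.

1. Compute $S=N^{-1}\sum_tY_t^{(1)}Y_t^{(1)\top}$, with eigenvalues $s_j$ and orthonormal eigenvectors $\hat u_j$. Put $y_j=\log s_j$.

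2. Let $h_j$ be the positive solution of
$$
\sum_{l=1}^d(h_j+|y_j-y_l|)^{-2}=\epsilon N, \tag{4}
$$
and define the band $\mathcal B=\{(j,l):|y_j-y_l|\le h_j+h_l\}$.

3. For $a=2,3$ and $r=1,\ldots,p$, compute the slopes $\hat B_r^{(a)}=N^{-1}\sum_tX_{tr}Y_t^{(a)}Y_t^{(a)\top}$. Form the statistic
$$
T=\sum_{r=1}^p\sum_{(j,l)\in\mathcal B}\frac{(\hat u_j^\top\hat B_r^{(2)}\hat u_l)(\hat u_j^\top\hat B_r^{(3)}\hat u_l)}{s_j+s_l}.
$$

4. Reject $H_0$ if $T$ exceeds the $1-\alpha$ quantile of its values under permutation of the cells in the third part.

The weights $(s_j+s_l)^{-1}$ are those of the Wasserstein metric at $S$, up to a factor of two. The band adds to the diagonal those entries that join eigenvectors which the first part cannot tell apart.

### 3.2. *Signal and noise within the band*

Put $B_r=N^{-1}\sum_tX_{tr}\Sigma_t$. Given $S$, the mean of $T$ and its noise level are described by

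$$
Q=\sum_{r}\sum_{(j,l)\in\mathcal B}\frac{(\hat u_j^\top B_r\hat u_l)^2}{s_j+s_l},\qquad V=\sum_{(j,l)\in\mathcal B}s_js_l .
$$

Throughout, $c$ and $C$ are positive absolute constants and $C_\epsilon$ depends only on $\epsilon$. Their values may change between occurrences. The first proposition shows that the band retains the signal.

PROPOSITION 1. *Under (2), if $N\ge Cd$, then $\mathbb P(Q\ge\rho^2/8)\ge1-C\epsilon-2e^{-cN}$.*

The second bounds the size of the band in terms of the population spectrum.

PROPOSITION 2. *Under (2), if $N\ge C_\epsilon d$, then $\mathbb EV\le C_\epsilon\{D(\lambda)+Nd\rho^4\}$.*

These results lead to the following guarantee.

THEOREM 1. *Let $\alpha\in(0,1)$ and $0<\epsilon\le c\alpha$. The banded test has level at most $\alpha$. There is a constant $C_0$, depending only on $\alpha$ and $\epsilon$, such that its power is at least $1-\alpha$ at every parameter in (2) for which*

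$$
N\ge C_0\,dp,\qquad \rho^2\ge C_0\{pD(\lambda)\}^{1/2}/N .
$$

*Remark 1.* (Calibration) The level guarantee does not need normality. It holds whenever the cells are independent and identically distributed and $S$ is nonsingular. Theorem 1 also holds with the critical value $(v/\alpha)^{1/2}$, where $v$ is the permutation variance given in closed form in (15). That version needs only one eigendecomposition, $d$ scalar equations and matrix products.

## 4. The Detection Boundary

Let $L=\max_{\|a\|=1}N^{-1}\sum_im_i(a^\top X_i)^4$ be the kurtosis of the design. It satisfies $1\le L\le\max_i\|X_i\|^2$. Let $\mathcal H_0(\lambda)$ be the set of null distributions with spectrum $\lambda$ and arbitrary $U$. Let $\mathcal H_1(\lambda,x)$ be the set of distributions in (2) with that spectrum, arbitrary $U$ and $\rho^2\ge x$.

THEOREM 2. *Suppose that $N\ge Ldp$. For every positive spectrum $\lambda$, every $\eta\in(0,1)$ and every test, which may depend on $\lambda$,*

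$$
\sup_{\mathcal H_0(\lambda)}\mathbb P(\text{reject})+\sup_{\mathcal H_1(\lambda,x)}\mathbb P(\text{accept})\ge1-\eta,\qquad x=c\eta\{pD(\lambda)\}^{1/2}/N .
$$

For $\alpha<1/2$, define $\rho_*^2(\lambda)$ as the infimum of those $x$ for which some test has both error probabilities at most $\alpha$ over $\mathcal H_0(\lambda)$ and $\mathcal H_1(\lambda,x)$. Theorems 1 and 2 together give the main result.

COROLLARY 1. *Fix $\alpha\in(0,1/2)$. In model (2), if $N\ge C_\alpha Ldp$, then*

$$
\rho_*^2(\lambda)\asymp\frac1N\Big(p\sum_k\lambda_k^2w_k\Big)^{1/2}
$$

*for every positive spectrum, with constants depending only on $\alpha$. The banded test attains this order simultaneously for all spectra.*

The following remarks assume the conditions of the corollary.

*Remark 2.* (Known eigenvectors) If $U$ is also supplied, the boundary is $N^{-1}(p\sum_k\lambda_k^2)^{1/2}$, as in heteroscedastic Gaussian signal detection (Laurent et al., 2012). For the lower bound, take singleton blocks in the proof of Theorem 2. For the upper bound, use $\Sigma_0$, the basis $U$ and the diagonal band in the proof of Theorem 1. The price of not knowing $U$ is therefore the square root of the average of the $w_k$, weighted by $\lambda_k^2$.

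*Remark 3.* (Well-conditioned matrices) Suppose that all eigenvalues lie in $[1,\kappa]$, and put $A=1+\log\kappa$. Divide $[0,A]$ into $J=\lceil2A^2N/d\rceil$ equal intervals. At least half of the $\log\lambda_k$ lie in intervals containing at least $d/(2J)\ge N(A/J)^2$ of them, and these have $w_k\ge d/(2J)$. Hence

$$
\rho_*^2(\lambda)\gtrsim\frac{p^{1/2}}N\Big(d+\frac{d^3}N\Big)^{1/2},
$$

with a constant depending on $\alpha$ and $\kappa$. Evenly spaced eigenvalues in $[1,2]$ attain this order, since then $w_k\le1+Cd(w_k/N)^{1/2}$. However the eigenvalues are arranged, the known-eigenvector rate requires $N\gtrsim d^2$.

*Remark 4.* (Flat and decaying spectra) If $\Lambda=I$, the boundary is $dp^{1/2}/N$, however large $N$ is. For $p=1$ this is the unstructured rate of Cai & Ma (2013). If $\lambda_k=k^{-a}$ for a fixed $a>0$, then $w_k\asymp1+k^2/N$. Unknown eigenvectors then cost only a constant factor when $a\ge1$. For $1/2<a<1$, this is so exactly when $N\gtrsim d^{3-2a}$.

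## 5. Power of the Diagonal Wasserstein F-test

The test of Auddy et al. (2024) takes eigenvectors $\hat u_j$ from the pooled covariance matrix of one half of the cells. Let $\hat\gamma_{ij}^2$ be the average of $(\hat u_j^\top Y)^2$ over the remaining cells of individual $i$. For equal $m_i$, their statistic is

$$
\hat F_*=n^{-1}\sum_j\Big\|\sum_iX_i\hat\gamma_{ij}\Big\|^2 .
$$

Restricting attention to the diagonal can lose power even when cells are plentiful.

THEOREM 3. *Fix $n$, $d$, $p$, the covariates and $\Sigma_0$, and let $m_1=\cdots=m_n=m\to\infty$ through even integers. Let $w_k$ be the multiplicity of $\lambda_k$. For each $\eta\in(0,1)$, there is a sequence of alternatives in (2) with*

$$
\rho^2\ge\frac{c\eta}N\Big(p\sum_k\lambda_k^2w_k^2\Big)^{1/2},\qquad
\limsup_{m\to\infty}\sup_x\big|\mathbb P(\hat F_*>x)-\mathbb P_{H_0}(\hat F_*>x)\big|\le\eta .
$$

*Remark 5.* (Size of the loss) The bound contains $w_k^2$ where (1) contains $w_k$, and it applies to every choice of critical value. If all multiplicities equal $w$, the loss is of order at least $w^{1/2}$. For $\Sigma_0=I$, the diagonal test needs $\rho^2\gtrsim d^{3/2}p^{1/2}/N$ for uniform power, whereas order $dp^{1/2}/N$ suffices for the banded test.

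## 6. Discussion

In model (2), the value of shared eigenvectors for testing is determined by the effective multiplicities (3). It can range from a reduction of the degrees of freedom by a factor of $d$ to no reduction at all. The banded test obtains whatever reduction is available without being told the spectrum.

The results concern orders of magnitude. The constants have not been optimized, and no numerical study is reported. The power analysis uses normality and $N\gtrsim dp$, and it does not cover partial effects.

Model (2) also excludes variation between individuals that is unrelated to the covariates. When such variation is present, cells should not be permuted. If the $m_i$ are equal and individuals are exchangeable under the null hypothesis, permuting the covariates across individuals still gives a valid test based on $T$. We claim no optimality in that setting, where the extra variation itself carries information about $U$.

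## 7. Appendix - Proofs

The test is invariant under rotations. Until the proof of Theorem 2 we therefore take $U=I$, and we write $Y_t=Y_t^{(1)}$. All the coordinates $Y_{tk}$ are then independent, and $\Lambda/4\preceq\Sigma_t\preceq9\Lambda/4$. Let $\zeta$ be the smallest number such that $\zeta^{-1}\Lambda\preceq S\preceq\zeta\Lambda$. Write $\partial_{jl}$ for differentiation with respect to $S$ in the direction $\hat u_j\hat u_l^\top+\hat u_l\hat u_j^\top$.

LEMMA 1. *If $N\ge Cd$, then $\mathbb P(\zeta>2)\le2e^{-cN}$ and $\mathbb E\zeta^4\le C$. Moreover, every bounded, locally Lipschitz map $f$ from the positive definite matrices to a separable Hilbert space satisfies*

$$
\mathbb E\|f(S)-\mathbb Ef(S)\|^2\le\frac CN\,\mathbb E\Big\{\zeta\sum_{j\le l}s_js_l\|\partial_{jl}f(S)\|^2\Big\}. \tag{5}
$$

*Proof.* The mean of $W=\Lambda^{-1/2}S\Lambda^{-1/2}$ lies between $I$ and $5I/4$. Bernstein's inequality on a $1/4$-net of the sphere gives $\mathbb P(\|W-\mathbb EW\|>1/2)\le2\cdot9^de^{-cN}$. This proves the first claim.

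The variable $N/(W^{-1})_{kk}$ is the squared distance from row $k$ of the standardized data matrix to the span of the other rows. It is stochastically at least $\chi^2_{N-d+1}/4$. Since $\zeta\le\mathrm{tr}\,W+\mathrm{tr}\,W^{-1}$, we get $\mathbb E\zeta^8\le Cd^8$. The Cauchy–Schwarz inequality then gives $\mathbb E\zeta^4\le16+Cd^4e^{-cN}\le C$.

For real-valued $f$ with symmetric gradient $M$, the gradient with respect to $Y_t$ is $2MY_t/N$. The Gaussian Poincaré inequality yields

$$
\mathrm{var}f(S)\le9N^{-1}\mathbb E\,\mathrm{tr}(M\Lambda MS)\le9N^{-1}\mathbb E\{\zeta\,\mathrm{tr}(MSMS)\}.
$$

This implies (5) for real $f$. Summing over coordinates gives the general case. □

*Proof of Proposition 1.* If every distance in (4) changes by at most $x$, then the solution changes by at most $x$. Hence

$$
|h_j-h_l|\le|y_j-y_l|,\qquad\sum_l|\partial h_j/\partial y_l|\le2,\qquad(\epsilon N)^{-1}\le h_j^2\le d(\epsilon N)^{-1}. \tag{6}
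$$

Fix a smooth function $g$ supported on $[-1,1]$ with $\int g^2=1$, and define

$$
f_j(x)=h_j^{-1/2}g\{(x-y_j)/h_j\},\qquad\Phi(x)=\sum_jf_j(x)\hat u_j\hat u_j^\top .
$$

The $f_j$ are unit vectors in $L^2(\mathbb R)$, and $\langle f_j,f_l\rangle=0$ outside the band. The derivatives of $f_j$ with respect to its centre and its width have norm at most $C/h_j$. Using (6) when $|y_j-y_l|\le h_j/2$, and the trivial bound otherwise, we obtain

$$
\|f_j-f_l\|\le\frac{C|y_j-y_l|}{h_j+|y_j-y_l|},\qquad\sum_l\|\partial f_j/\partial y_l\|^2\le Ch_j^{-2}\le C\epsilon N. \tag{7}
$$

We apply (5) to $\Phi e_k\in L^2(\mathbb R;\mathbb R^d)$, where $e_k$ is a coordinate vector. Put $c_j=\hat u_j^\top e_k$. At a matrix with simple spectrum, first-order perturbation theory gives

$$
s_js_l\|\partial_{jl}\Phi e_k\|^2=(c_j^2+c_l^2)\frac{s_js_l}{(s_j-s_l)^2}\|f_j-f_l\|^2\quad(j\ne l),
$$

$$
s_l^2\|\partial_{ll}\Phi e_k\|^2=4\sum_jc_j^2\|\partial f_j/\partial y_l\|^2 .
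$$

Since $s_js_l/(s_j-s_l)^2\le|y_j-y_l|^{-2}$, equations (4) and (7) bound the sum of all these terms by $C\epsilon N$. The map $S\mapsto\Phi$ is continuous, also at repeated eigenvalues by (7). A generic segment meets the matrices with repeated eigenvalues at only finitely many points, so the derivative bound makes the map locally Lipschitz. Lemma 1 now gives $\mathbb E\|\Phi e_k-\mathbb E\Phi e_k\|^2\le C\epsilon$.

Changing the sign of coordinate $k$ in every cell preserves the law of $S$ and changes the sign of $\Phi_{kk'}$ for $k'\ne k$. Thus $\mathbb E\Phi$ is diagonal. Put $\pi_{kk'}=\int\Phi_{kk'}(x)^2dx$. Since $\int\Phi^2=I$, we have shown that

$$
\sum_{k'}\pi_{kk'}=1,\qquad\mathbb E\sum_{k'\ne k}\pi_{kk'}\le C\epsilon\quad\text{for every }k. \tag{8}
$$

Write $B_r=\Lambda R_r$ with $R_r=\mathrm{diag}(\beta_{kr}:1\le k\le d)$, where

$$
\beta_k=2\theta_k+N^{-1}\sum_tX_t(\theta_k^\top X_t)^2 .
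$$

The last term has norm at most $\|\theta_k\|/2$. Hence $b^2=\sum_k\lambda_k\|\beta_k\|^2$ is at least $9\rho^2/4$, and we may assume that $b>0$. Let $Z=\sum_{k\ne k'}\lambda_k\|\beta_k\|^2\pi_{kk'}$. By (8) and Lemma 1, the event $\{\zeta\le2,\ Z\le b^2/25\}$ has probability at least $1-C\epsilon-2e^{-cN}$.

On this event we evaluate $\Gamma=\sum_r\int\mathrm{tr}(B_r\Phi R_r\Phi)\,dx$ in two bases. In the sample eigenbasis, the Cauchy–Schwarz inequality gives

$$
\Gamma=\sum_r\sum_{(j,l)\in\mathcal B}\langle f_j,f_l\rangle(\hat u_j^\top B_r\hat u_l)(\hat u_j^\top R_r\hat u_l)\le Q^{1/2}\Big\{2\sum_r\mathrm{tr}(SR_r^2)\Big\}^{1/2}\le2bQ^{1/2}.
$$

In the population basis, $\Gamma=\sum_{k,k'}\lambda_k\beta_k^\top\beta_{k'}\pi_{kk'}$. Since $\Phi$ commutes with $S$,

$$
\sum_k\lambda_k\pi_{kk'}=\int(\Phi\Lambda\Phi)_{k'k'}\le2\int(\Phi S\Phi)_{k'k'}=2S_{k'k'}\le4\lambda_{k'} .
$$

The terms of $\Gamma$ with $k=k'$ sum to $b^2-Z$. By the Cauchy–Schwarz inequality, the others sum to at least $-2bZ^{1/2}$. Therefore $\Gamma\ge b^2/2$, and $Q\ge b^2/16\ge\rho^2/8$. □

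To prove Proposition 2, we express the size of the band as a weighted area in the complex plane, and then map the sample region into the population region. Regions of this type occur in the description of free convolution by Biane (1997). The combination of Gaussian integration by parts with the Poincaré inequality is a standard resolvent technique (Pastur & Shcherbina, 2011).

For a measure $\mu$ on $(0,\infty)$ of mass at most $d$, define

$$
w_\mu(s)=\sup\big[w\ge0:\mu\{s':|\log(s'/s)|\le(w/N)^{1/2}\}\ge w\big],
$$

$$
D(\mu)=\int s^2w_\mu(s)\,d\mu(s),\qquad q_\mu(z)=\frac1N\int\frac{s^2}{|s-z|^2}\,d\mu(s).
$$

For $\mu_\lambda=\sum_k\delta_{\lambda_k}$ we have $D(\mu_\lambda)=D(\lambda)$. Write points of the upper half-plane as $z=e^{y+\mathrm i\phi}$. Let $d\mathfrak m=N^2\sin^2\phi\,dA$, where $dA=e^{2y}dy\,d\phi$ is area measure. The identity $|s-z|^2=(s-|z|)^2+4s|z|\sin^2(\phi/2)$ gives

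$$
\frac{s^2}{|s-z|^2}\asymp(|\log s-y|+\phi)^{-2}\ \text{ if }|\log s-y|\le1,\qquad\frac{s^2}{|s-z|^2}\le3\ \text{ otherwise}. \tag{9}
$$

We also use the bound $|s-z|\ge\max(s,|z|)\sin\phi$ repeatedly.

LEMMA 2. *If $0<\delta\le1$ and $d\le\delta N/6$, then $\mathfrak m\{q_\mu\ge\delta\}\le C\delta^{-4}D(\mu)$ and $D(\mu)\le e(\int s\,d\mu)^2$.*

*Proof.* Suppose that $q_\mu(z)\ge\delta$. By (9), the points with $|\log s-y|\le1$ contribute at least $\delta/2$. A dyadic decomposition then gives an integer $j\ge0$ such that, with $R_j=2^j\phi$,

$$
\mu\{s:|\log s-y|\le\min(1,R_j)\}\ge c\delta2^{-j/2}NR_j^2 .
$$

With this value of $c$, cut $[y-R_j,y+R_j]$ into $M_j=\lceil4\cdot2^{j/2}/(c\delta)\rceil$ pieces of length $\ell_j=2R_j/M_j$. One piece carries at least $N\ell_j^2$ of the displayed mass, and every $s$ in that piece has $w_\mu(s)\ge N\ell_j^2$. Consequently

$$
1\{q_\mu(z)\ge\delta\}\le\sum_{j\ge0}\frac1{N\ell_j^2}\int1\big\{|\log s-y|\le\min(1,R_j),\ N\ell_j^2\le w_\mu(s)\big\}\,d\mu(s).
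$$

Integrate against $d\mathfrak m\le N^2\phi^2e^{2y}dy\,d\phi$. The integral of $e^{2y}$ is at most $Cs^2R_j$, and $\phi$ is restricted to $\phi^2\le M_j^2w_\mu(s)/(4^{j+1}N)$. The $j$th term is therefore at most $CM_j^48^{-j}D(\mu)\le C\delta^{-4}2^{-j}D(\mu)$. Summing over $j$ proves the first claim.

The second follows from $w_\mu(s)\le\mu([s/e,es])\le(e/s)\int s'\,d\mu(s')$. □

*Proof of Proposition 2.* Let $\hat q$ be the function $q_\mu$ for $\mu=\sum_j\delta_{s_j}$. Define the probability measures $\nu_k=\mathbb E\sum_j(\hat u_j^\top e_k)^2\delta_{s_j}$, and put $\nu=\sum_k\nu_k$. Then $\mathbb E\hat q=q_\nu$. Let $\Omega=\{z:N^{-1/2}\le\phi\le\pi/2\}$. We take $d/N$ as small as needed in terms of $\epsilon$; in particular, $h_j\le1/2$.

*Step 1: from the band to an area.* By (4), at most $(1+a)^2Nh_j^2$ of the $y_l$ lie within $ah_j$ of $y_j$. Charging each pair in the band to the index with the larger bandwidth gives $V\le CN\sum_js_j^2h_j^2$.

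Consider the boxes $E_j=\{z:|y-y_j|\le h_j,\ h_j\le\phi\le2h_j\}$. They lie in $\Omega$ by (6), and $\mathfrak m(E_j)\asymp N^2s_j^2h_j^4$. If $z\in E_j\cap E_l$, then $|y_j-y_l|\le4h_j$, so $z$ lies in at most $25N\phi^2$ boxes. It follows that

$$
V\le C\sum_j\int_{E_j}(N\phi^2)^{-1}d\mathfrak m\le C\,\mathfrak m\Big(\bigcup_jE_j\Big).
$$

The indices with $|y_l-y_j|>1/2$ contribute at most $4d\le\epsilon N/2$ to (4). Applying (9) to the other indices shows that $\hat q\ge2\delta$ on every box, where $\delta=c\epsilon\le1/10$. By Chebyshev's inequality,

$$
\mathbb EV\le C\,\mathfrak m\{z\in\Omega:q_\nu\ge\delta\}+C\delta^{-2}\int_\Omega\mathrm{var}(\hat q)\,d\mathfrak m. \tag{10}
$$

Lemma 1 gives

$$
\mathrm{var}\{\hat q(z)\}\le CN^{-3}\,\mathbb E\Big(\zeta\sum_j\frac{s_j^4|z|^2}{|s_j-z|^6}\Big). \tag{11}
$$

On $\Omega$ we have $|z|\sin\phi\le|s_j-z|$ and $|s_j-z|\ge s_j/(2N^{1/2})$. The integral of $|s_j-z|^{-4}$ over $\Omega$ is thus at most $CN/s_j^2$. Hence the integral in (10) is at most

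$$
C\,\mathbb E(\zeta\,\mathrm{tr}\,S^2)\le C\,\mathbb E(\zeta^3)\,\mathrm{tr}\,\Lambda^2\le CD(\lambda).
$$

For fixed $|z|$, the function $q_\nu$ decreases in $\phi$, and doubling $\phi$ divides it by at most four. Also $q_\nu\le d/(N\sin^2\phi)$, so $q_\nu\ge\delta$ forces $\phi\le\pi/6$. On each circle, compare the angles below the solution $\phi_*$ of $q_\nu=\delta$ with those in $[\phi_*,2\phi_*]$. This gives

$$
\mathfrak m\{z\in\Omega:q_\nu\ge\delta\}\le\mathfrak m(\Omega_1),\qquad\Omega_1=\{z\in\Omega:\delta/4\le q_\nu\le\delta\}.
$$

It remains to bound $\mathfrak m(\Omega_1)$.

*Step 2: a change of variables.* Put

$$
\hat\psi(z)=\frac1N\sum_j\frac{s_j}{s_j-z},\qquad\psi=\mathbb E\hat\psi,\qquad\omega(z)=\frac z{1-\psi(z)} .
$$

On $\Omega_1$ we have $|\psi|\le(q_\nu d/N)^{1/2}\le\delta$, so $|\omega|\asymp|z|$. Direct calculation gives

$$
\frac1{\omega(z)}-\frac1{\omega(z')}=\Big(\frac1z-\frac1{z'}\Big)\Big\{1-\frac dN+\frac1N\int\frac{zz'\,d\nu(s)}{(s-z)(s-z')}\Big\}.
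$$

Moreover, $N^{-1}\int|z|^2|s-z|^{-2}d\nu\le2q_\nu+2d/N\le4\delta$. The factor in braces is therefore within $1/2$ of one whenever $z$ and $z'$ lie in $\Omega_1$ or its conjugate. Thus $\omega$ is injective on $\Omega_1$, and its derivative has modulus of order one. Taking $z'=\bar z$ shows that $\mathrm{Im}\,\omega>0$ and $\sin(\arg\omega)\asymp\sin\phi$. Hence

$$
\mathfrak m(E)\le C\,\mathfrak m\{\omega(E)\}\quad\text{for measurable }E\subset\Omega_1. \tag{12}
$$

*Step 3: comparison with the population spectrum.* Call $k$ regular if $\|\theta_k\|^2\le(Nd)^{-1/2}$. Fix a regular $k$ and $z\in\Omega_1$. We show that

$$
\kappa_k:=\int\frac{s^2}{|s-z|^2}\,d\nu_k(s)\le C(1+A_k^2),\qquad A_k=\frac{\lambda_k}{|\lambda_k-\omega(z)|}. \tag{13}
$$

By (11), $\mathrm{var}(\hat q)\le C\,\mathbb E(\zeta\hat q)\le C(\mathbb E\hat q^2)^{1/2}$. As $\mathbb E\hat q\le1$, this implies $\mathbb E\hat q^2\le C$. Another application of Lemma 1 gives

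$$
\mathbb E|\hat\psi-\psi|^2\le C(N\sin\phi)^{-2}\,\mathbb E(\zeta\hat q)\le C/N .
$$

Let $G=(S-zI)^{-1}$, $P=SG=I+zG$ and $a_t=(1+\theta_k^\top X_t)^2$. Gaussian integration by parts in $P_{kk}=N^{-1}\sum_tY_{tk}(GY_t)_k$ yields

$$
\mathbb EP_{kk}=\lambda_k\mathbb E\{G_{kk}(1-\hat\psi+\xi)\}-\lambda_kN^{-2}\sum_ta_t\,\mathbb E(GY_t)_k^2,
$$

where

$$
\xi=\|\theta_k\|^2-N^{-2}\sum_t(a_t-1)Y_t^\top GY_t .
$$

Writing $Y_t^\top GY_t=(S^{-1/2}Y_t)^\top S^{1/2}GY_t$, the Cauchy–Schwarz inequality bounds the squared modulus of the second term of $\xi$ by

$$
\hat q\,\zeta\,N^{-2}\sum_t(a_t-1)^2\|\Lambda^{-1/2}Y_t\|^2 .
$$

Since $\sum_t(a_t-1)^2\le CN\|\theta_k\|^2$, Hölder's inequality with exponents $2,4,4$ bounds the mean of this by $C\|\theta_k\|^2d/N$. Regularity now gives $\mathbb E|\xi|^2\le C/N$.

We also have $\mathbb E|zG_{kk}|^2\le2(1+\kappa_k)$, and

$$
|z|N^{-2}\sum_ta_t\,\mathbb E|(GY_t)_k|^2\le\frac CN\int\frac{s|z|}{|s-z|^2}\,d\nu_k\le\frac{C\kappa_k^{1/2}}{N\sin\phi}\le C(\kappa_k/N)^{1/2}.
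$$

Put $\tau_k=\mathbb EP_{kk}$, and recall that $1-\psi=z/\omega$. The preceding bounds give

$$
\tau_k=\frac{\lambda_k}\omega(\tau_k-1)+\frac{\lambda_k}zR,\qquad|R|\le CN^{-1/2}(1+\kappa_k^{1/2})\le C(1+\kappa_k^{1/2})\sin\phi .
$$

Solving, we find $\tau_k=\lambda_k(\lambda_k-\omega)^{-1}(1-\omega R/z)$. Take imaginary parts, divide by $\sin\phi$, and use Step 2 together with $|\omega|\le\lambda_k+|\lambda_k-\omega|$. The result is

$$
\int\frac{s|z|}{|s-z|^2}\,d\nu_k\le C\{A_k^2+A_k(1+\kappa_k^{1/2})\}.
$$

Separating the cases $s\le2|z|$ and $s>2|z|$ shows that $\kappa_k$ is at most four plus twice the left-hand side. This proves (13).

*Step 4: conclusion.* Let $\nu'$ be the sum of $\nu_k$ over the indices that are not regular. Since $\int s\,d\nu_k=\mathbb ES_{kk}\le5\lambda_k/4$, we have $\int s\,d\nu'\le C(Nd)^{1/2}\rho^2$. By (13), every $z\in\Omega_1$ satisfies

$$
\delta/4\le q_{\nu'}(z)+Cd/N+Cq_{\mu_\lambda}\{\omega(z)\}.
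$$

Thus either $q_{\nu'}(z)\ge c\delta$ or $q_{\mu_\lambda}\{\omega(z)\}\ge c\delta$. Lemma 2 and (12) give $\mathfrak m(\Omega_1)\le C_\epsilon\{Nd\rho^4+D(\lambda)\}$. □

*Proof of Theorem 1.* Under $H_0$, the cells of the third part are exchangeable given the other two parts. This proves the level claim.

By Lemma 1, Propositions 1 and 2 and Markov's inequality, with probability at least $1-\alpha/2$,

$$
\zeta\le2,\qquad Q\ge\rho^2/8,\qquad V\le C_\epsilon\alpha^{-1}\{D(\lambda)+Nd\rho^4\}. \tag{14}
$$

Condition on such an $S$. Define a positive semidefinite operator on symmetric matrices by

$$
KM=\sum_{(j,l)\in\mathcal B}\frac{\hat u_j^\top M\hat u_l}{s_j+s_l}\,\hat u_j\hat u_l^\top .
$$

Put $\|M\|_S^2=\mathrm{tr}(MSMS)$. For fixed symmetric matrices $M,M_1,\ldots,M_p$,

$$
\|KM\|_S^2\le\lambda_1\langle M,KM\rangle,\qquad\mathrm{var}\sum_r\langle M_r,\hat B_r^{(a)}\rangle\le\frac CN\sum_r\|M_r\|_S^2 .
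$$

The first bound uses $s_j\le2\lambda_1$. The second uses the variance of a Gaussian quadratic form, the bound $\Sigma_t\preceq9S/2$ and the standardization of the covariates. In particular, $\mathrm{var}(\hat u_j^\top\hat B_r^{(a)}\hat u_l)\le Cs_js_l/N$.

With $\hat M_r=K\hat B_r^{(2)}$, it follows that $\mathbb E\sum_r\|\hat M_r\|_S^2\le C(\lambda_1Q+pV/N)$. Now

$$
T-Q=\sum_r\langle\hat M_r,\hat B_r^{(3)}-B_r\rangle+\sum_r\langle KB_r,\hat B_r^{(2)}-B_r\rangle,
$$

so $\mathbb ET=Q$ and $\mathrm{var}(T)\le C(\lambda_1Q/N+pV/N^2)$.

We bound the permutation quantile through its first two moments, as in Kim et al. (2022). Put $a_{tr}=Y_t^{(3)\top}\hat M_rY_t^{(3)}$, with average $\bar a_r$ over $t$. The permutation distribution of $T=N^{-1}\sum_{t,r}X_{tr}a_{tr}$ has mean zero and variance

$$
v=\frac1{N(N-1)}\sum_{t,r}(a_{tr}-\bar a_r)^2. \tag{15}
$$

The critical value is therefore at most $(v/\alpha)^{1/2}$.

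Replacing $\bar a_r$ by $\langle\hat M_r,\Lambda\rangle$ can only increase (15). With $H_t=\Sigma_t-\Lambda$, this gives

$$
\mathbb Ev\le\frac CN\,\mathbb E\sum_r\|\hat M_r\|_S^2+\frac C{N^2}\sum_{t,r}\mathbb E\langle\hat M_r,H_t\rangle^2 .
$$

Separating mean and variance gives $\sum_r\mathbb E\langle\hat M_r,H_t\rangle^2\le(Q+Cp\lambda_1/N)\langle H_t,KH_t\rangle$. Also

$$
N^{-1}\sum_t\langle H_t,KH_t\rangle\le N^{-1}\sum_t\mathrm{tr}(H_tS^{-1}H_t)\le C\rho^2 .
$$

Using (14) and $p\le N$, we conclude that

$$
\frac{\mathrm{var}(T)+\mathbb Ev}{Q^2}\le\frac{C_\epsilon}\alpha\Big\{\frac{\lambda_1}{N\rho^2}+\frac{pD(\lambda)}{N^2\rho^4}+\frac{dp}N\Big\}.
$$

Since $\lambda_1^2\le D(\lambda)$, the right-hand side is at most $\alpha^2/8$ for large $C_0$. By the Chebyshev and Markov inequalities, $T>Q/2>(v/\alpha)^{1/2}$ then holds with conditional probability at least $1-\alpha/2$. □

*Proof of Theorem 2.* We use the second moment method (Ingster & Suslina, 2003; Cai & Ma, 2013), with random eigenvectors under both hypotheses.

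We also use the following consequence of the Bakry–Émery criterion (Anderson et al., 2010, Section 4.4 and Appendix F). In the Frobenius metric, $SO(w)$ has Ricci curvature $(w-2)/4$. Consider a density proportional to $e^{-F}$ with respect to Haar measure, where $F$ is smooth and $\mathrm{Ric}+\mathrm{Hess}\,F\ge\kappa>0$. Then every 1-Lipschitz function $f$ satisfies

$$
\mathbb P(|f-\mathbb Ef|>x)\le2e^{-\kappa x^2/2}. \tag{16}
$$

*Step 1: blocks.* Let $J_k$ be the closed interval with centre $\log\lambda_k$ and radius $(w_k/N)^{1/2}\le1$. Go through the indices in decreasing order of $w_k$, keeping $k$ if $J_k$ is disjoint from the intervals already kept.

Every index $l$ then lies within logarithmic distance $2(w_k/N)^{1/2}$ of a kept index $k$ with $w_k\ge w_l$. By maximality in (3), fewer than $4w_k$ indices lie that close to $k$. Therefore $D(\lambda)\le C\sum_{k\text{ kept}}\lambda_k^2w_k^2$.

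Fix a small absolute constant $c_0\le0.4$. Cut each kept interval into $\lceil4/c_0^2\rceil$ equal pieces, and retain the indices in a most populated piece. This produces disjoint blocks $b$, with sizes $w_b$ and smallest eigenvalues $\lambda_b$, such that

$$
\max_{k\in b}\log(\lambda_k/\lambda_b)\le c_0(w_b/N)^{1/2},\qquad D':=\sum_b\lambda_b^2w_b^2\ge cD(\lambda).
$$

*Step 2: priors.* Under both hypotheses, let $U$ be block diagonal, with independent Haar matrices in $SO(w_b)$ on the blocks and the identity elsewhere. For a small $a>0$, set

$$
\delta_b^2=\frac{a\,p^{1/2}\lambda_bw_b}{N(D')^{1/2}},\qquad t_b=\frac{N^2\delta_b^4}p,\qquad\text{so that}\quad\sum_bt_b=a^2 .
$$

Under the alternative, the coordinates of $\theta_k$ for $k\in b$ are independent and uniform on $\{\pm\delta_bp^{-1/2}\}$. Outside the blocks, $\theta_k=0$. Then

$$
\rho^2\ge\sum_b\lambda_bw_b\delta_b^2=a(pD')^{1/2}/N .
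$$

In the rest of this proof, $t$ runs over all $3N$ cells. For $k\in b$, the condition $N\ge Ldp$ gives

$$
\sum_t(\theta_k^\top X_t)^4\le3NL\delta_b^4\le3t_b/d. \tag{17}
$$

Thus $|\theta_k^\top X_t|\le(3a^2)^{1/4}$, and the constraint in (2) holds for small $a$.

Now replace $(1+\theta_k^\top X_t)^2$ by $1+2\theta_k^\top X_t$. For each parameter value, the Kullback–Leibler divergence between the two laws is at most $C\sum_{k,t}(\theta_k^\top X_t)^4\le Ca^2$. The replacement therefore costs at most $Ca$ in total variation. We show that each block of the modified mixture has divergence at most $Ct_b$ from the corresponding null mixture.

*Step 3: a more informative experiment.* Fix a block of size $w$, and write $U$ for its rotation. Divide its observations by $(\lambda_b/2)^{1/2}$, and put $a_k=2\lambda_k/\lambda_b\in[2,3]$. Given the parameters, each observation can be generated as the sum of independent vectors

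$$
Y_t'\sim N(0,UAU^\top),\qquad Y_t''\sim N(0,I+\Delta_t),
$$

where $A=\mathrm{diag}(a_k-1)$ and $\Delta_t=U\,\mathrm{diag}(2a_k\theta_k^\top X_t)\,U^\top$. Revealing both vectors can only increase the divergence.

The sample $Y'$ has the same law under both hypotheses. Under the null, $Y''$ is standard normal and independent of $Y'$. The divergence is hence at most $\mathbb E\log\Xi(Y')$, where

$$
\Xi(Y')=\mathbb E\Big\{\prod_t\det(I-\Delta_t\tilde\Delta_t)^{-1/2}\,\Big|\,Y'\Big\}
$$

is the second moment of the conditional likelihood ratio. Here $U$ and $\tilde U$ are independent draws from the posterior given $Y'$, while $\theta$ and $\tilde\theta$ are independent draws from the prior.

Put $W=U^\top\tilde U$. For $\|M\|\le1/2$ we have $-\log\det(I-M)\le\mathrm{tr}\,M+\|M\|_F^2$. By (17),

$$
\sum_t\|\Delta_t\tilde\Delta_t\|_F^2\le C\sum_{k,l}W_{kl}^2\,t_b/d\le Ct_b .
$$

The logarithm of the product is therefore at most $Ct_b+6N\sum_{k,l}H_{kl}\theta_k^\top\tilde\theta_l$, where $H_{kl}=a_ka_lW_{kl}^2$. The matrix $(W_{kl}^2)$ is doubly stochastic, so $\|H\|\le9$.

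For independent vectors $\xi,\tilde\xi$ of random signs and $\tau\|H\|\le1/2$, comparison with Gaussian vectors gives

$$
\mathbb E\exp(\tau\xi^\top H\tilde\xi)\le\det(I-\tau^2H^\top H)^{-1/2}\le\exp(\tau^2\|H\|_F^2).
$$

Apply this to each of the $p$ coordinates, with $\tau=6(t_b/p)^{1/2}$. We obtain

$$
\Xi(Y')\le e^{Ct_b}\,\mathbb E\{\exp(Ct_bf^2)\mid Y'\},\qquad f=\Big(\sum_{k,l}W_{kl}^4\Big)^{1/2}. \tag{18}
$$

Since $f^2\le w$, we always have $\log\Xi\le Ct_bw$. This suffices for $w\le3$.

*Step 4: the posterior remains diffuse.* Let $w\ge4$, and let $S'$ be the sample covariance matrix of $Y'$. We have $\|A-I\|\le3c_0(w/N)^{1/2}$, and the same bound holds for $\|A^{-1}-I\|$. Bernstein's inequality on a net shows that

$$
\|S'-I\|\le C_1(w/N)^{1/2}
$$

with probability at least $1-2e^{-w}$, where $C_1$ does not depend on $c_0$.

The posterior density is proportional to $e^{-F}$, where

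$$
F(U)=\tfrac{3N}2\,\mathrm{tr}\{(S'-I)U(A^{-1}-I)U^\top\}.
$$

Consider a geodesic $Ue^{xM}$, with $M$ skew-symmetric and $\|M\|_F=1$. On the event above, the second derivative of $F$ along it has modulus at most

$$
6N\|S'-I\|\,\|A^{-1}-I\|\le18C_1c_0w .
$$

Choose $c_0$ so that this is at most $w/16$. Then (16) holds with $\kappa=w/16$.

The posterior is invariant under changing the signs of any two columns of $U$. Given $\tilde U$, each $W_{kl}$ thus has mean zero, and it is 1-Lipschitz in $U$. By (16), $\mathbb EW_{kl}^4\le C/w^2$, and hence $\mathbb Ef^2\le C$.

The function $f$ is 2-Lipschitz, because it is the Frobenius norm of $(W_{kl}^2)$ and $|W_{kl}|\le1$. A second application of (16) shows that $f^2$ has an exponential tail with absolute constants. For small $a$, (18) now gives $\log\Xi\le Ct_b$ on the event above. Consequently

$$
\mathbb E\log\Xi\le Ct_b(1+2we^{-w})\le Ct_b .
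$$

The blocks are independent, so the total divergence is at most $Ca^2$. By Pinsker's inequality and Step 2, the original mixtures are within $Ca$ in total variation. Taking $a=c\eta$ completes the proof. □

*Proof of Theorem 3.* Take $U=I$. Let the blocks $b$ now be the eigenspaces, with eigenvalues $\lambda_b$ and dimensions $w_b$. Each half of the sample has $m'=3m/2$ cells per individual. In each block choose a diagonal matrix $E_b$ of signs with $|\mathrm{tr}\,E_b|\le1$. For $k\in b$, set

$$
\theta_k=(nm')^{-1/2}a_b(E_b)_{kk}(1,0,\ldots,0)^\top,\qquad a_b^2=\frac{a\,p^{1/2}\lambda_bw_b^2}{(\sum_{b'}\lambda_{b'}^2w_{b'}^3)^{1/2}} .
$$

The constraint in (2) holds for large $m$, and $nm'\rho^2=a(p\sum_k\lambda_k^2w_k^2)^{1/2}$.

The pooled matrix from the first half has mean $\Lambda+O(m^{-1})$, and it has the same Gaussian limit as under $H_0$. Each diagonal block of that limit is orthogonally invariant and has simple spectrum almost surely. Up to signs, the sample eigenvectors therefore converge in distribution to the columns $o_j$ of independent Haar matrices on the blocks, as in Anderson (1963).

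For $j\in b$, a Taylor expansion gives

$$
(\hat u_j^\top\Sigma_i\hat u_j)^{1/2}=(\hat u_j^\top\Lambda\hat u_j)^{1/2}+\{\lambda_b/(nm')\}^{1/2}a_bX_{i1}\,\hat u_j^\top E_b\hat u_j+o_p(m^{-1/2}),
$$

where $E_b$ is extended by zeros. The first term does not depend on $i$, so it cancels from $\hat F_*$.

Apply the central limit theorem and the delta method to the second half, conditionally on the first. The errors of the $\hat\gamma_{ij}$, multiplied by $(2m'/\lambda_j)^{1/2}$, converge to independent standard normal variables. Hence $2m'\hat F_*$ converges in distribution to

$$
\sum_b\lambda_b\,\chi^2_{pw_b}(\mu_b),\qquad\mu_b=2a_b^2\sum_{j\in b}(o_j^\top E_bo_j)^2 .
$$

The chi-squared variables are independent given their noncentralities $\mu_b$. Under $H_0$ the same limit holds with every $\mu_b=0$.

Writing $o_j$ as a normalized Gaussian vector gives $\mathbb E(o_j^\top E_bo_j)^4\le C/w_b^2$. Therefore $\mathbb E\mu_b^2\le Ca_b^4$.

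The Kullback–Leibler divergence of $\chi^2_q(\mu)$ from $\chi^2_q$ is at most $\mu^2/(2q)$. To see this, give the underlying Gaussian mean a uniformly random direction. The second moment of the likelihood ratio is then $\mathbb Ee^{\mu u_1}\le e^{\mu^2/(2q)}$, where $u$ is uniform on the unit sphere of $\mathbb R^q$.

By convexity, the divergence between the two limit laws is at most $C\sum_ba_b^4/(pw_b)=Ca^2$. Their total variation distance is thus at most $\eta$ when $a=c\eta$. Both limit laws are continuous, so the distribution functions converge uniformly. □

## References

Allez, R. & Bouchaud, J.-P. (2014). Eigenvector dynamics under free addition. *Random Matrices: Theory and Applications* **3**, 1450010.

Anderson, G. W., Guionnet, A. & Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Anderson, T. W. (1963). Asymptotic theory for principal component analysis. *Annals of Mathematical Statistics* **34**, 122–148.

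Auddy, A., Cai, T. T. & Li, H. (2024). Regressing multivariate Gaussian distribution on vector covariates for co-expression network analysis. Manuscript.

Benigni, L. (2020). Eigenvectors distribution and quantum unique ergodicity for deformed Wigner ensemble. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **56**, 2822–2867.

Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana University Mathematics Journal* **46**, 705–718.

Cai, T. T. & Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Flury, B. N. (1984). Common principal components in k groups. *Journal of the American Statistical Association* **79**, 892–898.

Flury, B. (1988). *Common Principal Components and Related Multivariate Models*. Wiley.

Ingster, Y. I. & Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

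Jirak, M. & Wahl, M. (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics* **412**, 108808.

Kim, I., Balakrishnan, S. & Wasserman, L. (2022). Minimax optimality of permutation tests. *The Annals of Statistics* **50**, 225–251.

Laurent, B., Loubes, J.-M. & Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics* **6**, 91–122.

Ledoit, O. & Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* **151**, 233–264.

Li, J. & Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40**, 908–940.

Petersen, A., Liu, X. & Divani, A. A. (2021). Wasserstein F-tests and confidence bands for the Fréchet regression of density response curves. *The Annals of Statistics* **49**, 590–611.

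Petersen, A. & Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *The Annals of Statistics* **47**, 691–719.

Valiant, G. & Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing* **46**, 429–455.

Xu, H. & Li, H. (2024). Wasserstein F-tests for Fréchet regression on Bures-Wasserstein manifolds. arXiv:2404.03878.

Xu, H. & Li, H. (2025). Test of partial effects for Fréchet regression on Bures-Wasserstein manifolds. arXiv:2506.23487.
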